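# Emergent optimality in social learning under graph constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents choose in turn among finitely many objects with i.i.d. rewards in $[0,1]$. Each agent sees a random menu whose law depends only on the previous choice. She picks from it with probabilities proportional to a fixed nondecreasing function $\phi$ of the reward that each object has accumulated. We characterize the menu mechanisms and the functions $\phi$ for which the choice frequencies concentrate on the best objects almost surely, for all reward laws (zero means allowed). For an irreducible mechanism that keeps the last choice on the menu, two conditions are necessary and sufficient: each menu is equally likely whichever of its members was chosen last, and $\int_0^w dv/\phi(v)$ is unbounded and slowly varying. Thus linear reinforcement with suitable pairwise menus finds the optimum on every finite connected undirected graph, without annealing or added exploration. We also obtain exact growth rates and finite time bounds, and show on a four-node graph that annealing cannot rescue the mechanism that displays whole neighborhoods.

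## I. Introduction

When newcomers favor the options that served their predecessors well, an early accident can decide the outcome for good [4]. If all options are always on display, choice in proportion to accumulated reward escapes this fate and finds the best option almost surely [6]. Avrachenkov, Borkar, Moharir and Shah [1] asked what can be achieved when the options on display depend on the previous choice through a graph, as they do in a recommender system. They sought an optimal outcome that emerges from autonomous choices, with one noisy sample per step. Their proposal was to increase the reinforcement exponent slowly to infinity.

We keep their agents, who respond to accumulated rewards, and ask which ways of drawing the menu lead the crowd to the optimum. Three examples are:

1. *Neighborhoods.* Display the last choice and all its neighbors. This is the mechanism of [1].

2. *Pairs.* On a regular undirected graph, display the last choice and one uniformly chosen neighbor.

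3. *Categories.* Suppose every object lies in the same number of overlapping categories. Display a uniformly chosen category of the last choice.

In examples 2 and 3, the probability of a menu is the same whichever of its members was chosen last. We call such a mechanism *balanced*. Example 1 is balanced only on the complete graph.

Suppose that an object with accumulated reward $w$ has weight $\phi(w)$, with $\phi$ positive and nondecreasing, and let $\Phi(w)=\int_0^w dv/\phi(v)$. Our main result, Theorem 4.6, covers all irreducible, time-invariant mechanisms that depend only on the last choice and keep it on the menu:

> *The crowd is asymptotically optimal almost surely, for all reward laws on $[0,1]$, if and only if the mechanism is balanced and $\Phi$ is unbounded and slowly varying.*

The first condition concerns only the platform, which can meet it without knowing any rewards or counts. The second concerns only the agents and does not involve the graph. The class of reward laws includes objects of mean zero, and our proof of necessity uses them.

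For balanced mechanisms we also treat all the power laws $\phi(w)=(1+w/\theta)^\alpha$, $\alpha>0$. If $\alpha=1$ and the means $\mu_j$ are positive, object $j$ is chosen of order $n^{\mu_j/\mu^*}$ times in $n$ steps, where $\mu^*=\max_j\mu_j$. If $\alpha=2$ and $\theta$ is chosen suitably, then with probability $1-\delta$ the total number of $\Delta$-suboptimal choices is polynomial in the number of objects, $1/\Delta$ and $\log(1/\delta)$, on every reward landscape.

Changing the menus cannot in general be avoided. We give a four-node graph on which the scheme of [1] fails with positive probability under every annealing schedule. In particular, the almost sure optimality asserted in [1, Theorem 4.2] does not hold.

We now compare with earlier work. Without constraints our model is a randomly reinforced urn. Optimality of linear reinforcement is then known [6], as are the exponents $\mu_j/\mu^*$ (see [15] for two colors). The function $\Phi$ is familiar from Rubin's embedding [11], and [9] shows how an initial bias toward the optimum builds up under strong reinforcement. For frozen weights, a balanced mechanism is a sampler of hit-and-run type [3]. Pairwise menus give Barker's rule [5], whose link with human choice is used in [17].

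On graphs, [8], [13] and [18] obtain optimality from an external cooling schedule. The history-driven samplers of [14] use negative reinforcement and converge to an interior point of the simplex. Our process converges to the boundary, where the chain for frozen weights can mix arbitrarily slowly. This obstructs the o.d.e. method of [1] and [7].

Instead we give each object a clock, a sum of reciprocal weights as in [11], and compare clocks through an electrical network. Voltages are Lipschitz in the resistances, and reinforcement can only lower resistances. So the error caused by adaptation is bounded over all time, and no mixing estimate is needed. Voltages in changing networks were used to study recurrence in [2] and [16], and the Lipschitz property for effective resistance appears in the proof of [16, Lemma 3.6]. For the converse, we turn a minimal set on which balance fails into a stable ranking with the best object below its rivals.

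Section II describes the model. Section III proves sufficiency and Section IV proves necessity. Section V treats power laws, and Section VI gives the example with annealing. Two appendices contain martingale estimates.

**Notation:** The main symbols are collected below.

| Key notation | |
|---|---|
| $\mu_j,\ \mu^*,\ D$ | Mean reward, largest mean, set of best objects |
| $\xi(n),\ r(n)$ | The $n$th choice and its reward |
| $S_j(n),\ x_j(n)$ | Number and fraction of choices of $j$ |
| $w_j(n),\ f_j(n)$ | Accumulated reward and weight of $j$ |
| $Q(i,B)$ | Probability of menu $B$ after choice $i$ |
| $a_{ij}$ | Probability that $j$ is displayed after $i$ |
| $R$ | Total resistance, see (3) |
| $\tau_j(n),\ \tau(n)$ | Clock of $j$ and average clock, see (4) |

## II. Problem formulation

**Model:** The objects form the set $\mathcal V=\{1,\dots,m\}$, $m\ge2$. An initial object $\xi(0)$ is given. Agent $n\ge1$ chooses $\xi(n)$ and receives $r(n)\in[0,1]$. Given the past and $\xi(n)=j$, the reward has a fixed law with mean $\mu_j\geq 0$. We assume $\mu^*:=\max_j\mu_j>0$ and put $D:=\{j:\mu_j=\mu^*\}$. Let $\mathcal F_n$ be generated by the choices and rewards up to time $n$, and define
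$$S_j(n):=\sum_{t=1}^n\mathbb I\{\xi(t)=j\},\qquad x_j(n):=\frac{S_j(n)}n,\qquad w_j(n):=\sum_{t=1}^n r(t)\mathbb I\{\xi(t)=j\}.$$

**Graphical constraints:** Let $\mathcal G$ be a directed graph on $\mathcal V$ with successor sets $\mathcal N(i)\ni i$. A *mechanism* $Q$ assigns to each $i$ a probability $Q(i,\cdot)$ on menus $B$ with $i\in B\subset\mathcal N(i)$. Put $a_{ij}:=\sum_{B\ni j}Q(i,B)$. Throughout we assume:

**(A1)** *The directed graph with edges $\{(i,j):a_{ij}>0\}$ is strongly connected.*

Neither (A1) nor the requirement $i\in B$ excludes a successful mechanism. Without (A1) the best object may be unreachable. If $i$ is left off its own menu with positive probability, then $x_i(n)$ cannot tend to $1$.

**Selection policy:** Let $\phi:[0,\infty)\to[1,\infty)$ be nondecreasing, normalized by $\phi(0)=1$. Put $f_j(n):=\phi(w_j(n))$ and $f_B:=\sum_{j\in B}f_j$. Then
$$\mathbb P(\xi(n+1)=j\mid\mathcal F_n)=\sum_{B\ni j}Q(\xi(n),B)\,\frac{f_j(n)}{f_B(n)}.\tag{1}$$
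The score used in [1], empirical mean times relative frequency, is $w_j(n)/n$. Thus $\phi(w)=(1+w/\theta)^\alpha$ gives the reinforcement of [1] with a common initial credit $\theta>0$.

We call $(Q,\phi)$ *infallible* if $\sum_{j\in D}x_j(n)\to1$ a.s., for every initial object and all reward laws as above. We call $Q$ *balanced* if
$$Q(i,B)=Q(j,B)=:q_B\quad\text{for all }B\text{ and all }i,j\in B.$$
The relevant condition on $\Phi(w):=\int_0^w dv/\phi(v)$ is that it be unbounded and slowly varying:
$$\Phi(w)\to\infty\quad\text{and}\quad \Phi(w/2)/\Phi(w)\to1\qquad(w\to\infty).\tag{2}$$
By monotonicity, (2) gives $\Phi(cw)/\Phi(w)\to1$ for every $c>0$. It also gives $\Phi(w)=o(w)$. The function $\phi(w)=(1+w/\theta)^\alpha$ satisfies (2) exactly when $\alpha=1$. For $c\ge0$, the function $\phi(w)=(1+w)\log^c(e+w)$ satisfies it exactly when $c\le1$.

For balanced $Q$, set
$$\mathcal B:=\{B:|B|\ge2,\ q_B>0\},\qquad R:=\sum_{B\in\mathcal B}\frac{|B|}{q_B}\ \ge2.\tag{3}$$

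**Lemma 2.1.** *The graph $\mathcal G$ admits a balanced mechanism satisfying (A1) if and only if its two-way edges form a connected graph. In that case there is one with $R\le m^3$.*

*Proof.* If $q_B>0$, any two members of $B$ are joined in both directions. This gives necessity. Conversely, let $\deg i$ count the two-way edges at $i$, excluding the loop. Give each two-way edge $\{i,j\}$ the probability $1/\max(\deg i,\deg j)$, and give the remaining mass at $i$ to $\{i\}$. This mechanism is balanced, and $R\le 2m\binom m2$. ∎

## III. Convergence analysis

We use the following form of Freedman's inequality [12], proved in Appendix I. Here $\langle M\rangle$ is the predictable quadratic variation.

**Lemma 3.1.** *Let $M$ be a martingale with $M(0)=0$ and increments bounded by $b$ in absolute value. Let $0<\lambda\le1/b$ and $\ell>0$. With probability at least $1-2e^{-\ell}$,*
$$|M(n)|\le\lambda\langle M\rangle(n)+\ell/\lambda\quad\text{for all }n.$$

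Define the clocks
$$\tau_j(n):=\sum_{t=0}^{n-1}\frac{\mathbb I\{\xi(t)=j\}}{f_j(t)},\qquad \tau(n):=\frac1m\sum_j\tau_j(n),\tag{4}$$
and the related sums
$$\sigma_j(n):=\sum_{t=0}^{n-1}\frac{\mathbb I\{\xi(t+1)=j\}}{f_j(t)},\qquad Y_j(n):=\sum_{t=0}^{n-1}\frac{r(t+1)\mathbb I\{\xi(t+1)=j\}}{f_j(t)}.$$

**Lemma 3.2.** *For any mechanism, $Y_j(n)-\Phi(w_j(n))$ is nondecreasing with values in $[0,1]$, and*
$$\sigma_j(n)-\tau_j(n)=\frac{\mathbb I\{\xi(0)\ne j\}}{f_j(0)}-\frac{\mathbb I\{\xi(n)\ne j\}}{f_j(n)}\in[-1,1].$$

*Proof.* Since $1/\phi$ is nonincreasing and $r\le1$, the increment of $Y_j-\Phi(w_j)$ at step $t+1$ lies between $0$ and $1/f_j(t)-1/f_j(t+1)$. These bounds telescope. The identity also telescopes, because $f_j(t+1)=f_j(t)$ when $\xi(t+1)\ne j$. ∎

For the rest of this section $Q$ is balanced. For $f\in[1,\infty)^m$ let
$$P^f(i,l):=\sum_{B\ni i,l}q_B\frac{f_l}{f_B},\qquad f_{\min}:=\min_lf_l.$$
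The next lemma controls a Poisson equation for $P^f$, however unequal the weights are.

**Lemma 3.3.** *Fix $j\ne k$. There are functions $g^f$ on $\mathcal V$ such that, for all $i$, $f$ and $f'$:*

(a) $g^f(i)-P^fg^f(i)=(\mathbb I\{i=j\}-\mathbb I\{i=k\})/f_i$;

(b) $0\le g^f(i)\le R/f_{\min}$;

(c) $\sum_lP^f(i,l)\,(g^f(l)-g^f(i))^2\le R/(f_if_{\min})$;

(d) $|g^f(i)-g^{f'}(i)|\le\sum_{B\in\mathcal B}\sum_{l\in B}q_B^{-1}\,|1/f_l-1/f'_l|$.

*Proof.* Form a network on $\mathcal V\cup\mathcal B$ with an edge $e=(l,B)$ of resistance $u_e=1/(q_Bf_l)$ whenever $l\in B$. It is connected by (A1). Let $g=g^f$ be the voltage when a unit current enters at $j$ and leaves at $k$, with $g(k)=0$.

Kirchhoff's law at a menu $B$ gives $g(B)=\sum_{l\in B}f_lg(l)/f_B$. At an object $i$ it gives
$$f_i\sum_{B\in\mathcal B:\,i\in B}q_B\,(g(i)-g(B))=\mathbb I\{i=j\}-\mathbb I\{i=k\}.$$
This is (a), since singleton menus contribute nothing to $g-P^fg$.

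By the maximum principle, $0\le g\le g(j)$. For $0\le s<g(j)$, every edge leaving $\{g>s\}$ carries outward current, and these currents sum to $1$. Hence no edge carries a current larger than $1$. Summing voltage drops along a path from $j$ to $k$ gives $g(j)\le\sum_eu_e\le R/f_{\min}$, which is (b).

The matrix $f_iP^f(i,l)$ is symmetric. Therefore, by (a),
$$\sum_{\{i,l\}}f_iP^f(i,l)(g(l)-g(i))^2=\sum_if_i\,g(i)\,(g-P^fg)(i)=g(j),$$
where the first sum is over unordered pairs. Keeping only the pairs that contain a given $i$ proves (c).

For (d), regard the $u_e$ as free positive variables. Let $h_e$ be the signed incidence vector of $e$ with coordinate $k$ deleted, and let $L=\sum_eu_e^{-1}h_eh_e^T$. For $i\ne k$ we have $g(i)=(L^{-1})_{ij}$, so
$$\frac{\partial g(i)}{\partial u_e}=\frac{(L^{-1}h_e)_i}{u_e}\cdot\frac{(L^{-1}h_e)_j}{u_e}.$$
The two factors are the currents through $e$ when a unit current flows to $k$ from $i$ and from $j$, respectively. So the derivative has absolute value at most $1$. Integrate along the segment joining the two resistance vectors. ∎

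It follows that all objects run on essentially the same clock.

**Theorem 3.4.** *Let $Q$ be balanced and $\phi$ arbitrary. For $\epsilon,\delta\in(0,1)$ put $K:=4mR\epsilon^{-1}\log(2m^2/\delta)$. With probability at least $1-\delta$, for all $n$ and $j$,*
$$|\tau_j(n)-\tau(n)|\le\epsilon\tau(n)+K,\qquad |\Phi(w_j(n))-\mu_j\tau(n)|\le\epsilon\tau(n)+K.\tag{5}$$

*Proof.* Fix $j\neq k$ and write $g_t=g^{f(t)}$ and $P_t=P^{f(t)}$. Lemma 3.3(a) gives
$$\tau_j(n)-\tau_k(n)=M_{jk}(n)+g_0(\xi(0))-g_n(\xi(n))+\sum_{t<n}(g_{t+1}-g_t)(\xi(t+1)),\tag{6}$$
where $M_{jk}(n):=\sum_{t<n}[g_t(\xi(t+1))-P_tg_t(\xi(t))]$ is a martingale. Each $1/f_l(t)$ is nonincreasing and starts at $1$, so (d) yields
$$\sum_{t\ge0}\|g_{t+1}-g_t\|_\infty\le R.\tag{7}$$
With (b), this gives $|\tau_j-\tau_k-M_{jk}|\le2R$. By (b) and (c), the increments of $M_{jk}$ are bounded by $R$, and
$$\langle M_{jk}\rangle(n)\le mR\sum_{t<n}\frac{\tau(t+1)-\tau(t)}{f_{\min}(t)}\le mR\,\tau(n).\tag{8}$$

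Next, $M_j:=Y_j-\mu_j\sigma_j$ is a martingale for the filtration generated by $\mathcal F_n$ and $\xi(n+1)$. Its increments are bounded by $1$, and
$$\langle M_j\rangle(n)\le\sum_{t<n}\frac{\mathbb I\{\xi(t+1)=j\}}{f_j(t)^2}\le\sigma_j(n)\le m\tau(n)+1.\tag{9}$$

Let $\ell=\log(2m^2/\delta)$. Apply Lemma 3.1 to each $M_{jk}$ with $\lambda=\epsilon/(2mR)$, and to each $M_j$ with $\lambda=\epsilon/(2m)$. There are $m^2$ martingales in all. So with probability at least $1-\delta$, at all times,
$$|\tau_j-\tau|\le\frac\epsilon2\tau+2R+\frac{2mR\ell}\epsilon,\qquad |M_j|\le\frac\epsilon2\tau+1+\frac{2m\ell}\epsilon.$$
By Lemma 3.2, $|\Phi(w_j)-\mu_j\tau|\le2+|M_j|+|\tau_j-\tau|$. Finally, $3+2R+2m(R+1)\ell/\epsilon\le K$, because $m,R,\ell\ge2$. ∎

**Corollary 3.5.** *Let $Q$ be balanced. If $\Phi$ is unbounded, then a.s.*
$$\tau(n)\to\infty,\qquad \Phi(w_j(n))/\tau(n)\to\mu_j\quad\text{for all }j.\tag{10}$$
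*If (2) holds, then $(Q,\phi)$ is infallible.*

*Proof.* Since $w_j(t)\le t$, we have $m\tau(n)\ge\sum_{t<n}1/\phi(t)\ge\Phi(n)\to\infty$. As $\epsilon$ and $\delta$ in (5) are arbitrary, (10) follows.

Assume (2) and let $j\notin D$. Applying (10) to a best object gives $\limsup\tau(n)/\Phi(n)\le1/\mu^*$. Hence $\limsup\Phi(w_j(n))/\Phi(n)<1$, and slow variation forces $w_j(n)=o(n)$. If $\mu_j>0$, then $S_j\to\infty$ by (10), and the strong law gives $S_j\sim w_j/\mu_j=o(n)$. If $\mu_j=0$, then $f_j\equiv1$, so $S_j=\sigma_j\le m\tau+1=O(\Phi(n))=o(n)$. ∎

## IV. 'Trapped' dynamics

Now let $Q$ be any mechanism satisfying (A1). We use deterministic rewards that vanish outside a set $U$, so that $f_l\equiv1$ for $l\notin U$.

Every finite path along edges with $a_{ij}>0$ has positive probability, and so does any such path with repetitions inserted. We condition on one of these histories, ending at a time $n_0$ with $\xi(n_0)\in U$. *In this section the sums defining $\tau_j,\sigma_j,Y_j$ start at $t=n_0$.* The proof of Lemma 3.2 then gives $|\sigma_j-\tau_j|\le1$ and
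$$|\Phi(w_j(n))-\Phi(w_j(n_0))-\mu_j\tau_j(n)|\le2.\tag{11}$$
Put $T:=\sum_{i\in U}\tau_i$ and $\dot\tau_i(t):=\tau_i(t+1)-\tau_i(t)$. For $i,j\in U$ let
$$\kappa_{ij}(t):=\sum_{B\ni j}Q(i,B)\frac{f_i(t)}{f_{B\cap U}(t)}.$$
The following conservation law is proved in Appendix II.

**Lemma 4.1.** *Let $\epsilon\in(0,1)$ and $K_\epsilon:=1+5\epsilon^{-1}\log(4m+4)$. Suppose that $f_j(n_0)\ge4m/\epsilon$ for all $j\in U$. With conditional probability at least $1/2$, for all $n\ge n_0$ and $j\in U$,*
$$\Big|\tau_j(n)-\sum_{i\in U}\sum_{t=n_0}^{n-1}\kappa_{ij}(t)\dot\tau_i(t)\Big|\le\epsilon T(n)+K_\epsilon.\tag{12}$$

We first derive the condition on the agents.

**Lemma 4.2.** *If $(Q,\phi)$ is infallible, then (2) holds.*

*Proof.* Suppose $\Phi$ is bounded. Give $\xi(0)$ the reward $1/2$ and the other objects the reward $1$. The probability of never leaving $\xi(0)$ is at least $\prod_{t\ge0}\phi(t/2)/(\phi(t/2)+m)>0$, a contradiction. So $\Phi$ is unbounded.

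The function $\phi$ is unbounded too. Otherwise the probability of leaving the current object would be bounded below, and a.s. no $x_i(n)$ could tend to $1$.

Choose $i\ne j$ with $a:=a_{ij}\ge a_{ji}$ and $a>0$. Take $U=\{i,j\}$, $\mu_i=1$ and $\mu_j=\mu\in(0,1)$. Fix $\epsilon<a/2$ and a history to which Lemma 4.1 applies. With $s=f_i/(f_i+f_j)$,
$$\kappa_{ii}=1-a_{ij}(1-s),\quad\kappa_{ji}=a_{ji}(1-s),\quad\kappa_{ij}=a_{ij}s,\quad\kappa_{jj}=1-a_{ji}s.$$
Let $J=a_{ij}\dot\tau_i-a_{ji}\dot\tau_j$. The expressions inside the absolute value in (12) are $\sum_t(1-s)J$ for $i$ and $-\sum_tsJ$ for $j$. Subtracting them gives $a_{ij}\tau_i-a_{ji}\tau_j\le2\epsilon T+2K_\epsilon$. So, with positive probability,
$$(a-2\epsilon)\tau_i(n)\le(a+2\epsilon)\tau_j(n)+2K_\epsilon\quad\text{for all }n\ge n_0.$$

By infallibility, a.s. $w_i(n)$ runs through all large integers and eventually $w_j(n)\le w_i(n)/2$. With (11), this gives, along integers $N$,
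$$\liminf_{N\to\infty}\frac{\Phi(N/2)}{\Phi(N)}\ge\mu\,\frac{a-2\epsilon}{a+2\epsilon}.$$
Let $\epsilon\downarrow0$ and $\mu\uparrow1$. Since $\Phi$ is increasing, $1$-Lipschitz and unbounded, (2) follows. ∎

Under (2), a relative gap in $\Phi$ separates the weights by an arbitrarily large factor.

**Lemma 4.3.** *Assume (2) and let $\eta,\epsilon\in(0,1)$. For all sufficiently large $w$, the inequality $\Phi(v)\le(1-\eta)\Phi(w)$ implies $\phi(v)\le\epsilon\phi(w)$.*

*Proof.* We have $\eta\Phi(w)\le\Phi(w)-\Phi(v)\le w/\phi(v)$. Also $w/\phi(w)\le2(\Phi(w)-\Phi(w/2))=o(\Phi(w))$. Hence $\phi(v)/\phi(w)\le w/(\eta\,\phi(w)\Phi(w))\to0$. ∎

Next we extract from any failure of balance a ranking that handicaps its last member. Given a labeling of the objects and $i\le j$, let $\gamma_{ij}$ be the $Q(i,\cdot)$-probability that the menu contains $j$ and none of $1,\dots,i-1$.

**Lemma 4.4.** *If $Q$ is not balanced, there are a labeling, an integer $p\ge2$ and a number $\rho\in[0,1)$ such that, for $2\le j\le p$,*
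$$\gamma_{jj}<1,\qquad \sum_{i<j}\gamma_{ij}=\rho_j(1-\gamma_{jj}),$$
*where $\rho_j:=1$ for $j<p$ and $\rho_p:=\rho$.*

*Proof.* For $i\in A$ put $b_i(A):=\sum_{B\supset A}Q(i,B)$. Möbius inversion gives $Q(i,B)=\sum_{A\supset B}(-1)^{|A\setminus B|}b_i(A)$ for $i\in B$. Since $Q$ is not balanced, there is a set $U$ on which $i\mapsto b_i(U)$ is not constant. Take $U$ minimal under inclusion, and label it $\{1,\dots,p\}$ so that
$$\beta:=(-1)^p\big(b_p(U)-b_{p-1}(U)\big)>0.$$

By inclusion and exclusion, $\gamma_{ij}=\sum_{A\subset\{1,\dots,i-1\}}(-1)^{|A|}b_i(A\cup\{i,j\})$. Sum over $i\le j$, writing $C=A\cup\{i\}$ when $i<j$ and $C=A$ when $i=j$. This gives
$$\sum_{i\le j}\gamma_{ij}=1+\sum_{\emptyset\ne C\subset\{1,\dots,j-1\}}(-1)^{|C|}\big[b_j(C\cup\{j\})-b_{\max C}(C\cup\{j\})\big].$$
For $j\le p$, minimality makes each bracket vanish unless $C\cup\{j\}=U$. So the left side equals $1$ for $j<p$ and $1-\beta$ for $j=p$. In particular $1-\gamma_{pp}\ge\beta$, and we take $\rho:=1-\beta/(1-\gamma_{pp})$.

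It remains to show $\gamma_{jj}<1$ for $1<j<p$. Choose $h\in U$ with $b_h(U)>0$. If $p=3$, the sign of $\beta$ lets us take $h=2=j$. Thus in every case $A=\{1,j,h\}$ is a proper subset of $U$. By minimality,
$$1-\gamma_{jj}\ge b_j(A)=b_h(A)\ge b_h(U)>0.\qquad∎$$

**Theorem 4.5.** *Assume (2), and let $Q$ be unbalanced. There are deterministic rewards with a unique best object $p$ such that, for every initial object, $\mathbb P(x_p(n)\to0)>0$.*

*Proof.* Take $U=\{1,\dots,p\}$ and $\rho$ from Lemma 4.4. Choose $1>v_1>\dots>v_p>\rho$, and then $\eta\in(0,1)$ with $v_{j+1}<(1-\eta)v_j$ for all $j<p$. Set
$$\mu_j=v_j\ \ (j<p),\qquad\mu_p=1,\qquad\mu_j=0\ \ (j>p).$$

We will choose $\epsilon$ small and then $N$ large. Follow a fixed path that visits all of $U$ and ends in $U$. Insert repetitions so that at its end, at time $n_0$,
$$|\Phi(w_j(n_0))-v_jN|\le1,\qquad j\in U.\tag{13}$$
This is possible for large $N$, because $\Phi$ is unbounded and each choice raises $\Phi(w_j)$ by at most $1$. By (2), $\phi$ is unbounded, so Lemma 4.1 applies for large $N$. We work on the event that (12) holds.

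Let $n_1\le\infty$ be the first time $n\ge n_0$ at which the ranking
$$f_{j+1}(n)\le\epsilon f_j(n),\qquad 1\le j<p,\tag{14}$$
fails. Consider $n_0\le t<n_1$ and a menu $B$ containing $i\in U$. The ratio $f_i/f_{B\cap U}$ is at most $\epsilon$ if $B$ meets $\{1,\dots,i-1\}$, and at least $1-m\epsilon$ otherwise. So $|\kappa_{ij}(t)-\gamma_{ij}|\le m\epsilon$, where $\gamma_{ij}:=0$ for $i>j$. For finite $n\in[n_0,n_1]$, (12) therefore becomes
$$\Big|\tau_j(n)-\sum_{i\le j}\gamma_{ij}\tau_i(n)\Big|\le(m+1)\epsilon T(n)+K_\epsilon.$$

This system is triangular. Lemma 4.4 and induction on $j$ give $|\tau_j-\rho_j\tau_1|\le C_0(\epsilon T+K_\epsilon)$ for $j\in U$, with $C_0$ depending only on $Q$. If $pC_0\epsilon\le1/2$, summing over $j$ gives $T\le2p\tau_1+2pC_0K_\epsilon$. Hence
$$|\tau_j(n)-\rho_j\tau_1(n)|\le C(\epsilon\tau_1(n)+K_\epsilon),\tag{15}$$
where $C>0$ also depends only on $Q$.

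Fix $\epsilon$ so small that, in addition, $v_{j+1}+C\epsilon\le(1-\eta)(v_j-C\epsilon)$ for all $j<p$. Take $N$ with $CK_\epsilon+3\le C\epsilon N$, and put $z:=N+\tau_1(n)$. From (11), (13), (15) and $\rho<v_p$,
$$|\Phi(w_j(n))-v_jz|\le C\epsilon z\quad(j<p),\qquad\Phi(w_p(n))\le(v_p+C\epsilon)z.$$
Consequently,
$$\Phi(w_{j+1}(n))\le(1-\eta)\Phi(w_j(n)),\qquad j<p.\tag{16}$$
Now $w_j(n)\ge w_j(n_0)\ge v_jN-1$. So for large $N$, Lemma 4.3 turns (16) into (14) at time $n$. A finite $n_1$ is thus impossible.

Therefore (16) holds for all $n\ge n_0$, and $\Phi(w_p(n))\le(1-\eta)\Phi(n)$. By slow variation, $S_p(n)=w_p(n)=o(n)$. ∎

Corollary 3.5, Lemma 4.2 and Theorem 4.5 together prove our main result.

**Theorem 4.6.** *Under (A1), the pair $(Q,\phi)$ is infallible if and only if $Q$ is balanced and $\Phi$ is unbounded and slowly varying.*

By Lemma 2.1, an infallible pair exists on $\mathcal G$ exactly when its two-way edges form a connected graph.

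As an illustration, let $Q$ display whole neighborhoods of a connected undirected graph that is not complete. In Lemma 4.4 we may take $U$ to be an induced path $1-2-3$. Then $\beta=1$ and $\gamma_{33}=0$, so $\rho=0$ and the $v_j$ may be as small as we like. Even under (2), the crowd can then be held forever at an arbitrarily small fraction of the best reward.

## V. The power law case

Here $Q$ is balanced and $\phi(w)=(1+w/\theta)^\alpha$, with $\alpha,\theta>0$. Put $\Delta_j:=\mu^*-\mu_j$.

**Theorem 5.1.**

(a) *If $\alpha<1$ and all means are positive, then $x_j(n)\to\mu_j^{\alpha/(1-\alpha)}\big/\sum_k\mu_k^{\alpha/(1-\alpha)}$ a.s.*

(b) *If $\alpha=1$ and all means are positive, then for each $j$ the ratio $S_j(n)/n^{\mu_j/\mu^*}$ converges a.s. to a limit in $(0,\infty)$.*

(c) *Let $\alpha>1$ and $\Delta,\delta\in(0,1)$, and suppose that*
$$\Theta:=\frac\theta{\alpha-1}\ge\frac{256\,mR}{\Delta^2}\log\frac{2m^2}\delta.$$
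*With probability at least $1-\delta$, every $j$ with $\Delta_j\ge\Delta$ satisfies*
$$\sup_nS_j(n)\le2\Theta\,(2/\Delta_j)^{\alpha/(\alpha-1)}.$$

*Proof.* (a) Here $\Phi(w)\sim cw^{1-\alpha}$ for some $c>0$. By (10) and the strong law, $S_j\sim w_j/\mu_j\sim\mu_j^{\alpha/(1-\alpha)}(\tau/c)^{1/(1-\alpha)}$.

(b) Here $\Phi(w_j)=\theta\log f_j$. By (10), eventually $f_{\min}\ge e^{c\tau}$ for some $c>0$. The increments of $\tau$ are bounded, so (8) gives $\langle M_{jk}\rangle(\infty)<\infty$. Since $f_j\sim\mu_jS_j/\theta$, (9) gives $\langle M_j\rangle(\infty)<\infty$. Thus all these martingales converge a.s.

In (6), $g_n\to0$ by Lemma 3.3(b), and the series converges absolutely by (7). So $\tau_j-\tau_k$ converges, and hence so does $\tau_j-\tau$. Both error terms in Lemma 3.2 converge as well. It follows that $\theta\log f_j-\mu_j\tau$ has a finite limit, so $S_j\sim A_je^{\mu_j\tau/\theta}$ with $0<A_j<\infty$. Summing over $j$ gives $n\sim e^{\mu^*\tau/\theta}\sum_{k\in D}A_k$, and the claim follows.

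(c) Here $\Phi(w)=\Theta\,(1-\phi(w)^{-(\alpha-1)/\alpha})<\Theta$. Use Theorem 3.4 with $\epsilon=\Delta/8$, so that $K\le\epsilon\Theta$. Suppose $\Delta_j\ge\Delta$, which implies $\mu^*\ge8\epsilon$. Applying (5) to a best object gives $\tau\le(1+\epsilon)\Theta/(\mu^*-\epsilon)$ at all times. Applying it to $j$ then gives
$$\frac{\Phi(w_j)}\Theta\le(1+\epsilon)\frac{\mu_j+\epsilon}{\mu^*-\epsilon}+\epsilon\le1-\frac{\Delta_j-4\epsilon}{\mu^*}\le1-\frac{\Delta_j}{2\mu^*}.$$
So $f_j\le(2\mu^*/\Delta_j)^{\alpha/(\alpha-1)}$. Also $\sigma_j\le(1+\epsilon)\tau+\epsilon\Theta+1\le2\Theta/\mu^*$. Conclude with $S_j(n)\le f_j(n)\sigma_j(n)$ and $\mu^*\le1$. ∎

Part (a) extends to every balanced mechanism the formula found in [1] for the complete graph.

Part (b) explains why no schedule is needed. It shows that $f_j(n)$ is of order $\exp(\mu_j/T_n)$ with $T_n=\mu^*/\log n$. The crowd thus generates logarithmic cooling by itself. Every reward barrier has depth less than $\mu^*$, so this cooling is on the safe side of Hajek's threshold [13].

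In part (c), take $\alpha=2$, the pairwise menus of Lemma 2.1 and the smallest permitted $\theta$. With probability $1-\delta$, the crowd makes only $O(m^5\Delta^{-4}\log(m/\delta))$ choices with gap at least $\Delta$, over all time. We have not optimized the powers of $m$ and $\Delta$. For comparison, in the presence of a non-global local optimum, the worst-case error probability of simulated annealing decays only as a power of the running time [10].

## VI. An example with annealing

Theorem 4.6 concerns a fixed $\phi$. We now show that time-dependent reinforcement cannot in general repair the neighborhood mechanism. Let
$$\mathcal N(1)=\{1,2\},\qquad\mathcal N(2)=\{1,2,3,4\},\qquad\mathcal N(3)=\mathcal N(4)=\{2,3,4\}.$$
Take deterministic rewards in $(0,1]$ with $\mu_2\ge0.52\mu_1$ and $1.4\mu_2\le\mu_k<\mu_1$ for $k=3,4$. Any vector near $(1,0.6,0.9,0.9)$ will do. Object $1$ is the unique best.

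**Theorem 6.1.** *Consider any choice rule on this graph, possibly depending on time and history, with the following properties:*

1. *Every member of $\mathcal N(\xi(n))$ has positive probability.*
2. *Once all objects have been chosen, if $j,k\in\mathcal N(\xi(n))$ and $w_j(n)<w_k(n)$, then $j$ is no more likely than $k$.*

*Then, with positive probability, $x_1(n)<1/4$ for all large $n$.*

*Proof.* Let $K=100\log20$. Condition on a history that has chosen all objects and ends at $\xi(n_0)=3$, with
$$w_2-w_1>5K,\qquad\min(w_3,w_4)-w_2>5K.$$
Let $n_1\le\infty$ be the first later time at which $w_1<w_2<\min(w_3,w_4)$ fails.

Count from $n_0$ the number $s_j$ of choices of $j$, the number $X$ of moves to $2$ from $\{2,3,4\}$, and the number $X'$ of moves from $2$ to $1$. Each move from $1$ to $2$ is preceded by its own move from $2$ to $1$, so $s_2\le X+X'$.

Apply Lemma 3.1 with $\lambda=0.01$ and $\ell=\log20$. With probability at least $1/2$, each of $s_1,s_3,s_4,X,X'$ stays within $0.01A+K$ of its own compensator $A$ at all times.

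Before $n_1$, object $1$ is chosen with probability at most $1/2$ from $1$ and at most $1/4$ from $2$. Also, the compensator of $X$ is at most that of $s_k$ for $k=3,4$. So, up to and including time $n_1$,
$$s_1\le1.01\Big(\frac{s_1}2+\frac{s_2}4\Big)+K,\qquad X'\le1.01\frac{s_2}4+K,\qquad X\le\frac{1.01}{0.99}(s_k+K)+K.$$
These give $s_1\le0.52s_2+3K$ and $s_2\le1.4s_k+5K$. Hence $\mu_1s_1\le\mu_2s_2+5K$ and $\mu_2s_2\le\mu_ks_k+5K$. The initial margins are never used up, so $n_1=\infty$. Since $\mu_1$ is the largest reward, $S_1(n)<S_j(n)$ for $j=2,3,4$ and all $n\ge n_0$. ∎

With noiseless rewards, the scheme of [1] mixes probabilities proportional to $w_j^{\alpha(n)}$ with uniform exploration at a rate $\varepsilon(n)>0$. It has both properties for all schedules $\alpha(n)\ge0$ and $\varepsilon(n)\in(0,1]$, so it fails with positive probability. On the same graph, linear reinforcement with the pairwise menus of Lemma 2.1 gives $x_1(n)\to1$ almost surely.

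## Appendix I

**Proof of Lemma 3.1:** Since $e^y\le1+y+y^2$ for $|y|\le1$, both processes $\exp(\pm\lambda M-\lambda^2\langle M\rangle)$ are nonnegative supermartingales started at $1$. By the maximal inequality, each reaches $e^\ell$ with probability at most $e^{-\ell}$. ∎

We often apply this to a process with increments in $[0,1]$, minus its compensator. The resulting martingale has increments bounded by $1$, and its predictable quadratic variation is at most the compensator.

## Appendix II

**Proof of Lemma 4.1:** Let $\ell=\log(4m+4)$. Split $\sigma_j=\sigma_j'+\sigma_j''$ according to whether $\xi(t)\in U$ or not. By (1), the compensator of $\sigma'_j$ is
$$A_j(n)=\sum_{i\in U}\sum_{t=n_0}^{n-1}\dot\tau_i(t)\sum_{B\ni j}Q(i,B)\frac{f_i(t)}{f_B(t)}\le T(n).$$
For $i\in B\cap U$ we have $0\le f_i/f_{B\cap U}-f_i/f_B\le m/f_i\le\epsilon/4$. So $A_j$ differs from the double sum in (12) by at most $\epsilon T/4$. Lemma 3.1 with $\lambda=\epsilon/4$ gives
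$$|\sigma_j'-A_j|\le\epsilon T/4+4\ell/\epsilon.$$

Let $E(n)$ count the exits from $U$ between times $n_0$ and $n$. The probability of an exit from $i\in U$ is at most $m/f_i$, so the compensator of $E$ is at most $mT$. Lemma 3.1 with $\lambda=1$ gives $E\le2mT+\ell$. Since $\xi(n_0)\in U$, entries into $U$ are no more numerous than exits. Each entry adds at most $\epsilon/(4m)$ to $\sigma_j''$. Hence
$$0\le\sigma_j''\le\epsilon T/2+\ell.$$

We have used at most $m+1$ martingales, so these bounds hold together, at all times, with probability at least $1-2(m+1)e^{-\ell}=1/2$. Adding them and using $|\sigma_j-\tau_j|\le1$ proves (12). ∎

## References

[1] K. Avrachenkov, V. S. Borkar, S. Moharir and S. M. Shah, "Dynamic social learning under graph constraints," arXiv:2007.03983.

[2] G. Amir, I. Benjamini, O. Gurel-Gurevich and G. Kozma, "Random walk in changing environment," *Stochastic Process. Appl.*, vol. 130, 2020.

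[3] H. C. Andersen and P. Diaconis, "Hit and run as a unifying device," *J. Soc. Fr. Stat.*, vol. 148, 2007.

[4] W. B. Arthur, *Increasing Returns and Path Dependence in the Economy*. Univ. of Michigan Press, 1994.

[5] A. A. Barker, "Monte Carlo calculations of the radial distribution functions for a proton-electron plasma," *Aust. J. Phys.*, vol. 18, 1965.

[6] A. W. Beggs, "On the convergence of reinforcement learning," *J. Econ. Theory*, vol. 122, 2005.

[7] M. Benaïm, "Vertex-reinforced random walks and a conjecture of Pemantle," *Ann. Probab.*, vol. 25, 1997.

[8] M. Benaïm and O. Raimond, "A class of non homogeneous self interacting random processes with applications to learning in games and vertex-reinforced random walks," arXiv:0806.0806.

[9] V. S. Borkar and D. Das, "A novel ACO algorithm for optimization via reinforcement and initial bias," *Swarm Intelligence*, vol. 3, 2009.

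[10] O. Catoni, "Rough large deviation estimates for simulated annealing: application to exponential schedules," *Ann. Probab.*, vol. 20, 1992.

[11] B. Davis, "Reinforced random walk," *Probab. Theory Related Fields*, vol. 84, 1990.

[12] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[13] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, 1988.

[14] J. Hu, Y.-T. Ma and D. Y. Eun, "Beyond self-repellent kernels: history-driven target towards efficient nonlinear MCMC on general graphs," *ICML*, 2025; arXiv:2505.18300.

[15] C. May and N. Flournoy, "Asymptotics in response-adaptive designs generated by a two-color, randomly reinforced urn," *Ann. Statist.*, vol. 37, 2009.

[16] B. Park and S. Ray, "Random walk in slowly changing environments," arXiv:2406.14914.

[17] A. N. Sanborn and T. L. Griffiths, "Markov chain Monte Carlo with people," *NIPS*, 2007.

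[18] S. M. Shah, "Making simulated annealing sample efficient for discrete stochastic optimization," arXiv:2009.06188.
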